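# Limits of Spectrum-Aware Bounds on Invertibility for Noise-Free Instance Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic encoder from $d$ to $m<d$ dimensions locally discards $d-m$ directions of its input, and this loss is often expected to prevent reconstruction. Hwang, Li, and Maeng recently proved a bound of this kind from the spectrum of the encoder's averaged Jacobian Gram matrix. Their noise-free bound, however, is zero unless some direction is discarded at every input. We determine how far it can be improved when the spectrum is controlled at each input separately. Suppose that all singular values of the Jacobian lie in $[1,1+\varepsilon]$ everywhere, and that $m\le d/2$. We show that (1) for $\varepsilon\le c/\log^2d$, every such encoder protects Gaussian data almost as well as a linear projection; (2) for $\varepsilon\ge C/\log^2d$, there is a smooth such encoder whose first output coordinate reveals almost the entire input; and (3) for fixed $\varepsilon$, the best possible bound on the mean-squared error is $\exp(-\Theta(d))$. For fixed $m$, the rate in this exponent is $\exp(-\Theta(1/\sqrt\varepsilon))$ as $\varepsilon\to0$. The bounds and the construction apply to every Gaussian-smoothed image distribution.

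## 1 Introduction

In *instance encoding*, a user gives an untrusted server an embedding of a sensitive input in place of the input itself. Many encoders used for this purpose add no noise. Their privacy rests on a bottleneck: the embedding has fewer dimensions than the input, so something should be lost.

Hwang et al. [1] made this reasoning precise. They lower-bounded the mean-squared error (MSE) of every attack through the null space of $\mathbb E[G]$, where $G=J^\top J$ and $J$ is the encoder's Jacobian. Their bound is exact for linear encoders of Gaussian data. For a nonlinear encoder, however, the discarded directions move with the input. An arbitrarily small movement can give $\mathbb E[G]$ full rank, which makes the bound zero.

The averaging looks like the culprit, since each individual $G(x)$ still has a large null space. This suggests a bound based on the *pointwise* spectrum. The most favorable case is a smooth encoder for which every $G(x)$ has nearly the spectrum of a rank-$m$ orthogonal projector. Such an encoder has no critical points, and to first order it is nearly a projection around every input.

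In this paper, we show that this condition does give a strong bound, but only when the tolerance shrinks with the dimension. Our contributions are as follows:

- We prove a noise-free MSE bound from the spectra of *Gaussian-smoothed* Jacobians (Theorem 2). It can be nearly exact when $\mathbb E[G]$ has full rank.
- We deduce that a pointwise condition number of $1+c/\log^2d$ gives nearly the guarantee of a linear projection (Theorem 3).
- We construct an encoder with pointwise condition number $1+C/\log^2d$ that can be inverted almost exactly (Theorem 4). The order $1/\log^2d$ is therefore optimal.
- We show that an exponentially small guarantee survives at every condition number, and that the construction has the right exponential order (Theorem 5).

## 2 Background: Noise-Free Instance Encoding

**Reconstruction bounds.** Maeng et al. [2] bounded the MSE of attacks on randomized encoders by the van Trees inequality, and Hwang et al. [1] strengthened the bound and extended it to zero noise. We compare mainly against [1] (Section 3.1). Bourne and Allison [3] obtained reconstruction bounds for private training from rate–distortion theory. That route needs finite mutual information between input and release, which a noise-free encoder of continuous data generally lacks.

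**Continuous bottlenecks.** Topology forces a large *worst-case* error when the bottleneck is too narrow [4]. The average case is different. As Krieg et al. [5, Remark 5] observe, one continuous measurement can identify a vector with high probability by taking distinct values on separated cubes. We use this quantizer. Its gradient vanishes on the cubes, and our work lies in making the gradient have nearly unit length everywhere. Medina and Lam [6] study reconstruction under two-sided singular value bounds, for autoencoders that reuse one diffeomorphism and do not reduce the dimension.

**Near-isometries.** John [7] showed that a map of small strain is close to a rigid motion on each ball, although the motion can rotate slowly across scales. For maps between spaces of equal dimension, Kalton [8] found the sharp logarithmic dependence on the dimension. Our construction combines slow rotations with oscillations of rapidly increasing frequency, in the spirit of Nash [9]. To our knowledge, earlier work does not determine the Bayes error of dimension-reducing maps under a pointwise spectral condition.

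## 3 Bounding the Encoder's Invertibility Through its Pointwise Spectrum

**Threat model.** As in [1], the attacker knows the encoder $f:\mathbb R^d\to\mathbb R^m$ and the prior, observes $e=f(x)$ exactly, and may use any measurable attack. Throughout, $1\le m<d$, and

$$\mathrm{MSE}(f)=\inf_{\mathrm{Att}}\ \mathbb E\,\|\mathrm{Att}(f(x))-x\|^2/d .$$

Following [1, 2], images in $[0,1]^d$ are smoothed with Gaussian noise of standard deviation $\sigma_s$. We measure $x$ in units of $\sigma_s$.

**Assumption 1.** The input is $x=x_0+Z$, where $x_0$ has any distribution on $[0,1/\sigma_s]^d$ and $Z\sim\mathcal N(0,I_d)$ is independent of $x_0$.

A constant $x_0$ gives the *Gaussian prior*. We write $c,C$ for positive universal constants and $C_s$ for constants that depend only on $\sigma_s$. Their values may change between occurrences. Balls $B(x,r)$ are closed, and logarithms are natural.

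### 3.1 Bound from Prior Work (Hwang et al. [1])

Let $S$ be the Fisher information matrix of the prior. Assumption 1 gives $S\preceq I_d$, with equality for the Gaussian prior.

**Theorem 1 (Noise-free bound from [1]).** *Under the regularity conditions of [1], if the columns of $U$ are an orthonormal basis of $\mathrm{null}(\mathbb E[G])$, then*

$$\mathrm{MSE}(f)\ge\tfrac1d\operatorname{Tr}\big((U^\top SU)^{-1}\big).$$

For a linear encoder of rank $m$ and the Gaussian prior, both sides equal $1-m/d$.

**Limitations of Hwang et al. [1].** Consider

$$f(x)=\Big(x_1+\delta\sum_{i>m}\sin x_i,\ x_2,\dots,x_m\Big).\tag{1}$$

For every $\delta\neq0$, the matrix $\mathbb E[G]$ has full rank and Theorem 1 gives zero. One might try to use a basis $U(x)$ of $\mathrm{null}(G(x))$ and average afterwards. This would always give at least $1-m/d$. To test any repair of this kind, we use the following class.

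**Definition 1.** An encoder $f$ is *$\kappa$-conditioned* if it is $C^2$ and all $m$ singular values of $J(x)$ lie in $[1,\kappa]$ for every $x\in\mathbb R^d$. We write $\mathrm{MSE}^*(\kappa)$ for the infimum of $\mathrm{MSE}(f)$ over these encoders.

Thus $\mathrm{MSE}^*(\kappa)$ is the best bound that any method can derive from the prior, the dimensions, and this spectral information.

### 3.2 Bound with Smoothed Jacobians

We first prove a bound that looks at the Jacobian at all scales. Define

$$A(x,s)=\mathbb E_Z\,J(x+sZ).$$

Proofs of all our results are in Appendix A.

**Theorem 2 (Multi-scale MSE bound).** *Let $f$ be Lipschitz. Suppose all $m$ singular values of $A(x,s)$ are at least $\alpha>0$, for all $x$ and all $s\in(0,1]$. Put*

$$\chi=\frac{\operatorname{Tr}\mathbb E[G]}{m\alpha^2}-1\ \ge 0 .$$

*Then, under Assumption 1,*

$$\mathrm{MSE}(f)\ \ge\ \sup_{0<t<1}\frac{\big(t\exp(-\chi)\big)^{m/d}-t}{1-t}\ \ge\ 1-\frac md\big(1+\sqrt\chi\big)^2 .$$

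The first bound is always positive and depends only on $\chi$ and $m/d$. For the encoder (1), we may take $\alpha=1$, and then $\chi\le\delta^2(d-m)/m$. The bound therefore tends to $1-m/d$ as $\delta\to0$.

Intuitively, $m$ real numbers have a fixed capacity per digit of precision. If the smoothed Jacobian is nondegenerate at every scale, the fine digits of the embedding are already occupied by fine details of the input. Little room remains in them for coarse information about the other $d-m$ directions.

### 3.3 Bound with the Pointwise Spectrum

Averaging well-conditioned matrices can produce a singular one, so Definition 1 does not immediately supply $\alpha$. It does when $\kappa$ is close enough to one.

**Theorem 3 (Bound below the threshold).** *Under Assumption 1, if $0<\varepsilon\log^2d\le c$, then*

$$\mathrm{MSE}^*(1+\varepsilon)\ \ge\ 1-\frac md\Big(1+C(\varepsilon\log^2d)^{1/4}\Big).$$

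The reason is that each one-dimensional projection of $f$ is nearly affine on every ball, and its direction turns by only $O(\sqrt\varepsilon)$ when the radius is halved. A standard Gaussian lives in a ball of radius about $\sqrt d$, and it barely changes under shifts much shorter than one. About $\log d$ halvings separate these scales. If $\sqrt\varepsilon\log d$ is small, the direction cannot turn enough to cancel in the average.

## 4 Limits of the Pointwise Spectrum

### 4.1 An Invertible Encoder with a Nearly Flat Spectrum

Next, we show that the restriction on $\varepsilon$ in Theorem 3 is necessary.

**Theorem 4 (Invertible encoder).** *For every $\varepsilon\in(0,1]$, there are a $C^\infty$, $(1+\varepsilon)$-conditioned encoder $f$ and an attack that reads only $e_1$ such that*

$$\mathbb E\,\|\mathrm{Att}(f(x))-x\|^2/d\ \le\ C_s\,d^3\exp\!\Big(-(d-m)\exp(-C/\sqrt\varepsilon)\Big).$$

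*For a given $\sigma_s$, the same encoder and attack work for all priors in Assumption 1.*

The main ingredient is a function $F$ whose gradient has length close to one *everywhere*, but whose value is extremely small on almost all of the data. We add to $F$ a tiny multiple of a quantizer of $x$. This barely changes the spectrum, and the attacker reads the quantizer from the sum.

To build $F$, we start from a coordinate function and replace it, near the typical inputs, by a sum of sines of much smaller amplitude. In high dimension, the critical points of this sum are far from the typical inputs. There is therefore room to rotate slowly from one function to the other without creating a critical point. We then repeat with higher frequencies.

A rotation along nested circles would need a ratio of scales $\exp(O(1/\varepsilon))$. We rotate along nested thin ellipses, which needs only $\exp(O(1/\sqrt\varepsilon))$ and matches Theorem 3.

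### 4.2 Bounds Above the Threshold

The error in Theorem 4 cannot be made superexponentially small, and its dependence on $\varepsilon$ has the right form.

**Theorem 5 (Exponentially small bounds).** *Under Assumption 1:*

*(a) For every $\kappa\ge1$, $\ \mathrm{MSE}^*(\kappa)\ge(C\kappa)^{-d}$.*

*(b) If $0<m\varepsilon\le10^{-4}$, then*

$$\mathrm{MSE}^*(1+\varepsilon)\ \ge\ \frac{d-m}{400\,d}\exp\!\Big(-Cm-Cd\exp(-c/\sqrt\varepsilon)\Big).$$

Theorems 3–5 combine as follows.

**Corollary 1 (Best possible bound).** *Fix $\sigma_s$, and let $m\le d/2$ and $d\to\infty$. For any priors satisfying Assumption 1:*

1. *For all large $d$,*
$$\mathrm{MSE}^*\Big(1+\frac c{\log^2d}\Big)\ge0.99\Big(1-\frac md\Big),\qquad \mathrm{MSE}^*\Big(1+\frac C{\log^2d}\Big)\le\exp(-\sqrt d/4).$$
2. *For every fixed $\kappa>1$, $\ \mathrm{MSE}^*(\kappa)=\exp(-\Theta(d))$.*
3. *For fixed $m$, the lower and upper limits of $-\frac1d\log\mathrm{MSE}^*(1+\varepsilon)$ are both $\exp(-\Theta(1/\sqrt\varepsilon))$ as $\varepsilon\to0$.*

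For the second inequality in item 1, choose $\varepsilon$ in Theorem 4 so that $\exp(-C/\sqrt\varepsilon)=d^{-1/2}$. The other claims are direct substitutions. In particular, the repair proposed in Section 3.1 fails by an exponential factor at every fixed condition number above one.

## 5 Practical Considerations

**Which spectrum to examine.** At any fixed tolerance, the encoder of Theorem 4 passes a check of its Jacobian's singular values at every input. Theorem 2 identifies a condition that suffices in all dimensions: the Jacobian should stay well conditioned after smoothing. This can sometimes be read from the architecture. Let $f(x)=P\phi(Wx)$, where $P$ and $W$ have orthonormal rows and $\phi$ acts coordinatewise with slopes in $[\zeta,1]$, $\zeta>0$. Then $A(x,s)=PDW$ for a diagonal $D$ with entries in $[\zeta,1]$, so we may take $\alpha=\zeta$.

**Metrics beyond MSE.** For a Lipschitz feature map $\Psi$, the attack of Theorem 4 has $\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2$ at most $d\operatorname{Lip}(\Psi)^2$ times the stated bound. The obstruction therefore also applies to such norm-based metrics.

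**Precision.** The attack reads on the order of $d^2$ bits of one real number. The noise-free model of [1] allows this, but ordinary floating-point embeddings do not. The example limits what can be proved from the spectrum alone. It does not rule out guarantees that also use rounding or added noise.

**Scope.** Our lower bounds concern the smoothed input and use only the uncertainty due to smoothing. We have not optimized the constants. The exact constant in the threshold, its order when $m$ is close to $d$, and the optimal rate as $\kappa\to\infty$ remain open.

## 6 Conclusion

We determined how much protection a noise-free bottleneck gains from a nearly flat spectrum at every input. Below a condition number of $1+\Theta(1/\log^2d)$, the guarantee for linear encoders of Gaussian data extends to nonlinear encoders, including those for which the earlier bound is zero. Above it, one output coordinate can reveal almost the whole input. At any fixed condition number above one, the best possible guarantee is exponentially small in the dimension.

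## A Appendix

### A.1 Standard Tools

Write $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.

**I-MMSE identity [10].** If $\mathbb E\|X\|^2<\infty$ and $W$ is an independent standard Gaussian vector, then

$$I(X;\sqrt\gamma X+W)=\tfrac12\int_0^\gamma\operatorname{mmse}(X\mid\sqrt u\,X+W)\,du .$$

**Hermite expansion.** Let $f$ be Lipschitz and $X\sim\mathcal N(0,I_d)$. Let $w_k$ be the squared $L^2$ norm of the degree-$k$ part of $f$. Then

$$\mathbb E\|f-\mathbb Ef\|^2=\sum_{k\ge1}w_k,\qquad \mathbb E\|J\|_F^2=\sum_{k\ge1}kw_k .$$

In particular, the first quantity is at most the second (the Poincaré inequality). Suppose $X=\sqrt{1-\tau}X'+\sqrt\tau Z$ with $X',Z$ independent standard Gaussians. By the Hermite addition formula, the part of $f(X)$ of degree $j$ in $Z$ has squared norm $\sum_{k\ge j}w_k\binom kj\tau^j(1-\tau)^{k-j}$.

**Covering principle.** If $g:B(0,r)\subset\mathbb R^m\to\mathbb R^m$ is continuous and $\|g(w)-w\|\le r/2$, then its image contains $B(0,r/2)$. This is Brouwer's theorem applied to $w\mapsto w_0+w-g(w)$.

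**Area inequality.** Let $K$ be a compact subset of a finite union of $m$-planes, let $f:K\to\mathbb R^m$ be $\kappa$-Lipschitz, and let $f(K)$ contain a ball $E$. For Borel $\psi\ge0$, the area formula gives

$$\int_K\psi(f)\,d\mathcal H^m\ge\kappa^{-m}\int_E\psi .$$

**Reduction to the Gaussian prior.** Revealing $x_0$ can only help the attacker, and our conditions on singular values are translation invariant. So it suffices to prove the lower bounds for the input $X\sim\mathcal N(0,I_d)$. In Theorem 2, the conditional values of $\chi$ average to $\chi$. For each $t$ the bound is convex in $\chi$, so Jensen's inequality completes the reduction.

### A.2 Proofs of the Bounds

#### Proof of Theorem 2

Rescale $f$ so that $\alpha=1$, and put $v=\mathbb E\|f-\mathbb Ef\|^2/m$. Gaussian integration by parts gives $w_1=\|A(0,1)\|_F^2\ge m$. Hence $1\le v\le1+\chi$.

We first add noise: let $e=f(X)+\sigma N$, with $\sigma>0$ and an independent $N\sim\mathcal N(0,I_m)$.

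*Step 1: splitting the information by scale.* For $t\in(0,1)$ and an independent $W\sim\mathcal N(0,I_d)$, let

$$\mu_t=(1-t)X+\sqrt{t(1-t)}\,W .$$

This is a Gaussian observation of $X$ with $\gamma=1/t-1$. Moreover, $\mu_t\sim\mathcal N(0,(1-t)I_d)$ and $X=\mu_t+\sqrt t\,Z_t$, where $Z_t$ is standard Gaussian and independent of $\mu_t$. Put

$$V(t)=d-\operatorname{mmse}(Z_t\mid e,\mu_t)\ge0 .$$

Since $e$ and $\mu_t$ are independent given $X$, we have $I(e;\mu_t)=I(X;\mu_t)-I(X;\mu_t\mid e)$. Apply the I-MMSE identity to the law of $X$ and to its conditional law given $e$. This gives

$$2I(e;\mu_t)=\int_t^1V(\tau)\,\frac{d\tau}\tau .\tag{2}$$

Data processing and the Gaussian capacity bound give $2I(e;\mu_t)\le2I(e;X)\le m\log(1+v/\sigma^2)$. Letting $t\to0$,

$$\int_0^1V(\tau)\,\frac{d\tau}\tau\le m\log(1+v/\sigma^2).\tag{3}$$

*Step 2: the fine scales use up the capacity.* Condition on $\mu_\tau$, and write $A=A(\mu_\tau,\sqrt\tau)$. Then

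$$f(X)=\bar f+\sqrt\tau AZ_\tau+r,$$

where $\bar f$ is the conditional mean and $r$ collects the Hermite terms of degree at least two in $Z_\tau$. Estimate $Z_\tau$ by $qA^+(e-\bar f)/\sqrt\tau$, with $q=\tau/(\tau+\sigma^2)$. Here $A^+A$ is an orthogonal projector of rank $m$, and $\|A^+\|\le1$. The vectors $Z_\tau,r,N$ are uncorrelated, so the error is at most

$$d-2qm+q^2m(1+\sigma^2/\tau)+\mathbb E\|r\|^2/\tau=d-qm+\mathbb E\|r\|^2/\tau .$$

Averaging over $\mu_\tau$ gives

$$V(\tau)\ge\frac{m\tau}{\tau+\sigma^2}-\frac{R(\tau)}\tau,\qquad R(\tau)=\sum_{k\ge1}w_k\big[1-(1-\tau)^k-k\tau(1-\tau)^{k-1}\big].\tag{4}$$

The bracket divided by $\tau^2$ is the derivative of $-(1-(1-\tau)^k)/\tau$. Therefore

$$\int_0^1\frac{R(\tau)}{\tau^2}\,d\tau=\sum_{k\ge1}(k-1)w_k=m(1+\chi-v).\tag{5}$$

This is a Gaussian counterpart of the estimates in [11, 12], which sum deviations from affine functions over scales.

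Integrate (4) against $d\tau/\tau$ over $(0,t)$, and subtract from (3). By (2) and (5),

$$2I(e;\mu_t)\le m\Big(\log\frac{v+\sigma^2}{t+\sigma^2}+1+\chi-v\Big)\le m\Big(\log\frac1t+\chi\Big).\tag{6}$$

The last step uses $v\ge t$ and $\log v\le v-1$.

*Step 3: from information to error.* Let $D=\operatorname{mmse}(X\mid e)/d$. Then $\operatorname{mmse}(\mu_t\mid e)/d=(1-t)^2D+t(1-t)$. Gaussians maximize entropy at a given variance, so

$$2I(e;\mu_t)\ge-d\log\big((1-t)D+t\big).$$

With (6), this proves the first bound of the theorem for $D$, for every $\sigma>0$.

For a bounded continuous attack, the error converges to its noise-free value as $\sigma\to0$. Such attacks are dense in $L^2$ of the law of $f(X)$. The bound therefore holds for $\mathrm{MSE}(f)$.

Finally, put $t=\exp(-u)$. The inequalities $\exp(-y)\ge1-y$ and $1-\exp(-u)\ge u/(1+u)$ show that the first bound is at least $1-\frac md(u+\chi)(1+1/u)$. Take $u=\sqrt\chi$, or let $u\to0$ if $\chi=0$. ∎

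#### Proof of Theorem 3

The first part of the next lemma quantifies a classical argument for differentiability at points of maximal slope (see [13]).

**Lemma 1 (Slow turning).** *Let $\varphi:\mathbb R^d\to\mathbb R$ be $C^2$ with $1\le\|\nabla\varphi\|\le\kappa=1+\varepsilon$, where $0<\varepsilon\le1$. For each ball $B(x,r)$ there is a vector $v(x,r)$ of norm at least one such that*

$$|\varphi(x+z)-\varphi(x)-\langle v(x,r),z\rangle|\le4\sqrt\varepsilon\,r\qquad(\|z\|\le r).\tag{7}$$

*If $k\ge1$ is an integer and $B(x',2^{-k}r)\subset B(x,r)$, then*

$$\|v(x',2^{-k}r)-v(x,r)\|\le12k\sqrt\varepsilon .\tag{8}$$

*Proof.* Assume $x=0$ and $\varphi(0)=0$, and let $R=r/\sqrt\varepsilon$. Follow the unit-speed gradient flow from $0$ for times $\pm R$. Its endpoints satisfy $\|p_\pm\|\le R$, $\varphi(p_+)\ge R$, and $\varphi(p_-)\le-R$. For $\|z\|\le r$,

$$\|z-p_\pm\|\le\frac{\|z-p_\pm\|^2+R^2}{2R}\le R-\frac{\langle z,p_\pm\rangle}R+\frac{r^2}{2R}.$$

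Put $v_\pm=\pm\kappa p_\pm/R$. Since $\varphi$ is $\kappa$-Lipschitz,

$$\langle v_+,z\rangle-2\sqrt\varepsilon\,r\le\varphi(z)\le\langle v_-,z\rangle+2\sqrt\varepsilon\,r .$$

Thus $\|v_+-v_-\|\le4\sqrt\varepsilon$, and $v=(v_++v_-)/2$ satisfies (7). Also $\|v\|=\kappa\|p_+-p_-\|/(2R)\ge1$.

For (8) with $k=1$, evaluate $\varphi(x'+z)-\varphi(x'-z)$ for $\|z\|=r/2$, using (7) on each of the two balls. The errors total at most $12\sqrt\varepsilon\,r$, which gives the claim. For general $k$, join the two balls by nested balls whose radii halve and whose centers lie on the segment from $x$ to $x'$. ∎

Now let $f$ be $(1+\varepsilon)$-conditioned, and let $\xi\in\mathbb R^m$ be a unit vector. We bound $\|A(x,s)^\top\xi\|$ from below. This vector equals $\mathbb E\nabla\varphi(Z)$ for $\varphi(z)=\langle\xi,f(x+sz)\rangle/s$, and Lemma 1 applies to $\varphi$.

Put $h=\sqrt\varepsilon$, and let $k$ be the least integer with $R:=2^kh\ge2\sqrt{d/\varepsilon}$. Let $\nu$ be the unit vector along $v(0,R)$. If $\|z\|\le R/2$, then (8) applies to $B(z,h)\subset B(0,R)$. Both vectors in (8) have norm at least one, so polarization gives $\langle v(z,h),\nu\rangle\ge1-72k^2\varepsilon$. By (7),

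$$\Delta(z):=\frac{\varphi(z+h\nu)-\varphi(z)}h\ge1-72k^2\varepsilon-4\sqrt\varepsilon\qquad(\|z\|\le R/2).$$

Elsewhere $\Delta\ge-2$, and Markov's inequality gives $\Pr(\|Z\|>R/2)\le\varepsilon$.

The quantity $\Delta(z)$ is the average of $\partial_\nu\varphi(z+t\nu)$ over $t\in[0,h]$. The densities of $Z$ and $Z+t\nu$ differ by at most $t$ in $L^1$. Hence $|\mathbb E\Delta(Z)-\mathbb E\,\partial_\nu\varphi(Z)|\le h$, and

$$\|\mathbb E\nabla\varphi(Z)\|\ge1-72k^2\varepsilon-8\sqrt\varepsilon .$$

We have $k\le\log_2(4\sqrt d/\varepsilon)$ and $\varepsilon\log^2(2/\varepsilon)\le C\sqrt\varepsilon$. When $\varepsilon\log^2d\le c$, we may therefore take $\alpha=1-C\sqrt\varepsilon\log d\ge1/2$ in Theorem 2. Since $\operatorname{Tr}\mathbb E[G]\le m(1+\varepsilon)^2$, this gives $\chi\le C\sqrt\varepsilon\log d$, and the theorem follows. ∎

#### Proof of Theorem 5(a)

Let $f$ be $\kappa$-conditioned. By the Borsuk–Ulam theorem, there is a point $p$ with $\|p\|=4\sqrt d$ and $f(p)=f(-p)$. Put

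$$B_\pm=B(\pm p,3\sqrt d),\qquad E=B(f(p),\sqrt d)\subset\mathbb R^m .$$

We claim that, for both signs and all Borel $\psi\ge0$,

$$\int_{B_\pm}\psi(f(x))\,dx\ge(2\kappa)^{-d}\int_E\psi .\tag{9}$$

By symmetry, consider $B_+$. For $\|w\|\le2\sqrt d$, solve $\dot x=J(x)^+w$ from $x(0)=p$, and put $g(w)=x(1)$. The matrix $J^+$ is $C^1$ and has norm at most one. So $g$ is $C^1$, with $\|g(w)-p\|\le\|w\|$ and $f(g(w))=f(p)+w$.

Take any translate of the cubical grid of side $1/\kappa$, and let $K$ be its $m$-skeleton. We push $g$ into $K$ by the Federer–Fleming procedure [14]. For $k=d,\dots,m+1$ in turn, choose in each $k$-face an interior point outside the current image, and project radially from it to the boundary of the face. Such points exist because the image has finite $m$-dimensional measure. The map remains Lipschitz because its image is compact.

The resulting map $\tilde g$ takes values in $K$. No point leaves its closed cube, so $\|\tilde g-g\|\le\sqrt d/\kappa$. Thus $\tilde g$ takes values in $B_+$, and $\|f(\tilde g(w))-f(p)-w\|\le\sqrt d$. The covering principle gives $f(K\cap B_+)\supset E$, and the area inequality gives

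$$\int_{K\cap B_+}\psi(f)\,d\mathcal H^m\ge\kappa^{-m}\int_E\psi .$$

Averaged over translates of the grid, the left side is $\binom dm\kappa^{d-m}\int_{B_+}\psi(f(x))\,dx$. This proves (9).

For any attack, put $\psi_\pm(e)=\operatorname{dist}(\mathrm{Att}(e),B_\pm)^2$. The two balls are $2\sqrt d$ apart, so $\psi_++\psi_-\ge2d$. On both balls the Gaussian density is at least $\exp(-26d)$, and $\operatorname{vol}(E)\ge1$. Summing (9) over the two signs gives $\mathrm{MSE}(f)\ge\exp(-26d)(2\kappa)^{-d}$. ∎

#### Proof of Theorem 5(b)

Let $f$ be $(1+\varepsilon)$-conditioned, and put

$$n=d-m,\qquad k=\Big\lfloor\frac1{100\sqrt\varepsilon}\Big\rfloor\ge1,\qquad r=\max\{32\sqrt m,\ 2^{2-k}\sqrt d\},\qquad R=2^kr .$$

For a unit vector $\xi\in\mathbb R^m$, let $v_\xi$ denote the vectors of Lemma 1 for $\langle\xi,f\rangle$. Let $M$ be the $m\times d$ matrix whose rows are $v_\xi(0,R)$ for the coordinate vectors $\xi$. By (7), every unit $\xi$ satisfies

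$$\|M^\top\xi-v_\xi(0,R)\|\le4\sqrt{m\varepsilon}+4\sqrt\varepsilon\le0.08 .$$

So $M$ has rank $m$ and $\|M^+\|\le2$.

If $\|y\|\le2\sqrt d$, then $B(y,r)\subset B(0,R)$. Applying (7) and (8) for every $\xi$ gives

$$\|f(y+z)-f(y)-Mz\|\le(4\sqrt\varepsilon+12k\sqrt\varepsilon+0.08)\,r\le r/4\qquad(\|z\|\le r).$$

Let $K$ be the ball of radius $r$ about the origin in the row space of $M$. Apply the covering principle to $w\mapsto f(y+M^+w)-f(y)$ on $B(0,r/2)$. It shows that $f(y+K)\supset B(f(y),r/4)$.

Let $Y$ be standard Gaussian on $\ker M$, and put $E=B(\mathbb Ef(Y),4\sqrt m)$. Call $y\in\ker M$ *good* if $\|y\|\le2\sqrt d$ and $f(y)\in E$. The Poincaré and Markov inequalities show that $Y$ is good with probability at least $1/2$. For every good $y$ we have $f(y+K)\supset E$, because $r/4\ge8\sqrt m$.

Let $g(e)$ be the projection of $\mathrm{Att}(e)$ onto $\ker M$. The area inequality on each good slice gives

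$$\mathbb E\|\mathrm{Att}(f(X))-X\|^2\ge\frac{\exp(-r^2/2)}{(2\pi)^{m/2}\,2^m}\int_E\mathbb E\big[\|g(e)-Y\|^2\,\mathbf 1_{Y\text{ good}}\big]\,de .$$

Every ball of radius $\sqrt n/10$ in $\ker M$ has Gaussian measure at most $(\exp(1/2)/10)^n<1/4$. So the integrand is at least $n/400$. Also, $E$ contains a cube of side $8>2\sqrt{2\pi}$. The right side is therefore at least $\frac n{400}\exp(-r^2/2)$. Finally,

$$r^2/2\le512m+32d\exp\big(-1/(100\sqrt\varepsilon)\big).\qquad∎$$

### A.3 Proofs of the Construction

Throughout this section, $x=(z,y)\in\mathbb R^m\times\mathbb R^n$ with $n=d-m$, and

$$\eta=\frac{\sqrt\varepsilon}6,\qquad\lambda=\frac{\eta^2\exp(-2/\eta)}{64},\qquad\beta=\eta^2\lambda^2 .$$

**Lemma 2 (Rotation along ellipses).** *There is a smooth $T:\mathbb R^2\times[0,1]\to\mathbb R$ such that $T(p,0)=p_1$ for all $p$, $T(p,1)=p_2$ for $\|p\|\le1$, and*

$$1-\eta^2\le\|\nabla_pT\|\le1+3\eta^2,\qquad|\partial_sT|\le\pi\exp(2/\eta).$$

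*Proof.* Choose a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,0]$, vanishes on $[2/\eta,\infty)$, and has $|\vartheta'|\le\eta$. For an angle $\theta$ and a point $p\ne0$, put

$$\omega=(\cos\theta,\sin\theta),\qquad\omega^\perp=(-\sin\theta,\cos\theta),$$

$$a=\langle p,\omega\rangle,\qquad b=\langle p,\omega^\perp\rangle,\qquad H(p,\theta)=\eta^2a^2+b^2 .$$

Then $\partial_\theta a=b$, $\partial_\theta b=-a$, and $|ab|\le H/(2\eta)$. Consequently

$$q:=\partial_\theta\big(\tfrac12\log H\big)=(\eta^2-1)ab/H\qquad\text{satisfies}\qquad|q|\le1/(2\eta).$$

Consider the equation

$$\ell=\tfrac12\log H\big(p,s\vartheta(\ell)\big).$$

Its right side is $\frac12$-Lipschitz in $\ell$. It therefore has a unique solution $\ell(p,s)$, which is smooth by the implicit function theorem. Set $\theta=s\vartheta(\ell)$ and $T(p,s)=a$.

Clearly $T(p,0)=p_1$. If $\|p\|\le1$, then $H\le1$ and $\ell\le0$, so $T=p_1\cos(s\pi/2)+p_2\sin(s\pi/2)$. This gives $T(p,1)=p_2$ there, and extends $T$ smoothly to $p=0$.

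Let $D=1-s\vartheta'(\ell)q\ge1/2$. Implicit differentiation gives

$$\nabla_pT=\Big(1+\frac{s\vartheta'\eta^2ab}{HD}\Big)\omega+\frac{s\vartheta'b^2}{HD}\,\omega^\perp,\qquad\partial_sT=\frac{b\,\vartheta}D .$$

The coefficient of $\omega$ is within $\eta^2$ of one, and the coefficient of $\omega^\perp$ has absolute value at most $2\eta$. This proves the bounds on $\|\nabla_pT\|$. If $\vartheta(\ell)\neq0$, then $|b|\le\sqrt H=\exp(\ell)\le\exp(2/\eta)$, which bounds $\partial_sT$. ∎

**Lemma 3 (A nearly constant function with nearly unit gradient).** *For every integer $L\ge1$, there is a smooth function $F$ of $(z_1,y)$ with $\big|\|\nabla F\|-1\big|\le8\eta^2$ everywhere such that, for all priors in Assumption 1,*

$$\Pr\big(|F(x)|>\beta\lambda^L\sqrt n\big)\le C_sL\exp(-\beta^2n/32).$$

*Proof.* Define

$$u_0=z_1,\qquad u_j=\lambda^j\sqrt{2/n}\,\sum_{i=1}^n\sin(y_i/\lambda^j)\quad(j\ge1),\qquad\rho_j=\eta^2\lambda^{j+1}\sqrt n\quad(j\ge0).$$

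Each $u_j$ is $\sqrt2$-Lipschitz, and its Hessian has operator norm at most $\sqrt{2/n}\,\lambda^{-j}$.

*Step 1: the typical set.* Consider the following functions of one variable, at most $4L$ in total:

$$\sin(t/\lambda^j),\quad\cos(2t/\lambda^j)\quad(1\le j\le L),\qquad\cos\big((\lambda^{-j-1}\pm\lambda^{-j})t\big)\quad(1\le j<L).$$

Let $\Omega$ be the closed set on which $|z_1|\le\beta\sqrt n$ and $\big|\frac1n\sum_i\phi(y_i)\big|\le\beta/2$ for each of these functions $\phi$.

Given $x_0$, the $y_i$ are independent Gaussians of variance one. All the frequencies are at least $1/\lambda$, so

$$\big|\mathbb E[\phi(y_i)\mid x_0]\big|\le\exp\big(-1/(2\lambda^2)\big)\le8\lambda^4\le\beta/4 .$$

By Hoeffding's inequality, each condition on $y$ fails with probability at most $2\exp(-\beta^2n/32)$. Also $\mathbb E\exp(z_1^2/32)\le C_s$. Therefore

$$\Pr(x\notin\Omega)\le C_sL\exp(-\beta^2n/32).\tag{10}$$

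If $\Omega$ is empty, this bound is at least one and $F=z_1$ proves the lemma. Assume otherwise.

On $\Omega$ we have $|u_j|\le\beta\lambda^j\sqrt n=\rho_{j+1}$ for $0\le j\le L$. For $0\le j<L$, let $M_j$ be the $d\times2$ matrix with columns $\nabla u_j$ and $\nabla u_{j+1}$. The product formula for cosines gives $\|M_j^\top M_j-I_2\|\le3\beta/2\le\eta^2$ on $\Omega$.

Let $N_j$ be the open $\rho_j$-neighborhood of $\Omega$. Moving a distance at most $\rho_j$ changes each column of $M_j$ by at most $\sqrt2\,\eta^2$. Hence

$$\text{both singular values of }M_j\text{ lie in }[1-3\eta^2,\,1+3\eta^2]\text{ on }N_j .\tag{11}$$

The Lipschitz bound on $u_j$ and $u_{j+1}$ gives

$$\|(u_j,u_{j+1})\|\le\sqrt2\,(1+\sqrt2)\,\rho_{j+1}\le4\rho_{j+1}\quad\text{on }N_{j+1}.\tag{12}$$

*Step 2: one rotation.* For $0\le j<L$, choose a smooth $s_j:\mathbb R^d\to[0,1]$ that equals one on $N_{j+1}$, has closed support inside $N_j$, and satisfies $\|\nabla s_j\|\le4/\rho_j$. A mollified function of the distance to $\Omega$ does this, and it depends only on $(z_1,y)$. Define

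$$F_j=4\rho_{j+1}\,T\Big(\frac{(u_j,u_{j+1})}{4\rho_{j+1}},\ s_j\Big).$$

By Lemma 2 and (12), $F_j=u_j$ outside the support of $s_j$, and $F_j=u_{j+1}$ on $N_{j+1}$. Its gradient is

$$\nabla F_j=M_j\nabla_pT+4\rho_{j+1}(\partial_sT)\nabla s_j .$$

The second term has norm at most $16\pi\lambda\exp(2/\eta)\le\eta^2$. By (11), on $N_j$ we have

$$1-8\eta^2\le(1-3\eta^2)(1-\eta^2)-\eta^2\le\|\nabla F_j\|\le(1+3\eta^2)^2+\eta^2\le1+8\eta^2 .\tag{13}$$

*Step 3: joining the rotations.* Define the smooth function

$$F=u_0+\sum_{j=0}^{L-1}(F_j-u_j).$$

Near a point outside $N_0$, we have $F=u_0$. Near a point of $N_j\setminus N_{j+1}$ with $j<L$, the terms of index $k<j$ equal $u_{k+1}-u_k$, and those of index $k>j$ vanish. So $F=F_j$ there. On $N_L$, we have $F=u_L=F_{L-1}$.

Thus (13) gives the gradient bound everywhere, with no accumulation over the stages. On $\Omega$, we have $|F|=|u_L|\le\beta\lambda^L\sqrt n$, and (10) completes the proof. ∎

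#### Proof of Theorem 4

*The quantizer.* Let $R=1/\sigma_s+d$ and $N=4^d$. Divide $[-R,R]$ into $N$ equal cells, numbered $0,\dots,N-1$. The *core* of a cell is what remains after removing its last $1/N$ fraction. Choose a smooth $q:\mathbb R\to[0,N-1]$ that equals $k$ on the core of cell $k$ and has $|q'|\le N^2$. Put

$$Q(x)=\sum_{i=1}^dN^{i-1}q(x_i),\qquad\gamma=\eta^2N^{-d-2}.$$

Then $\|\nabla(\gamma Q)\|\le\eta^2$. If every $x_i$ lies in a core, $Q(x)$ is an integer whose base-$N$ digits are the cell numbers. Each $x_i$ has density at most one, so this event fails with probability at most $2dR/N+2d\exp(-d^2/2)$.

*The encoder.* Take $F$ from Lemma 3 with $L=d^2$, and define

$$f(x)=\frac1{1-9\eta^2}\big(F(x)+\gamma Q(x),\ z_2,\dots,z_m\big).$$

The Jacobian of $(F,z_2,\dots,z_m)$ has orthogonal rows, so its singular values are within $8\eta^2$ of one. Adding $\gamma Q$ changes them by at most $\eta^2$. Since $\eta\le1/6$,

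$$\frac{1+9\eta^2}{1-9\eta^2}\le1+24\eta^2\le1+\varepsilon .$$

So $f$ is $(1+\varepsilon)$-conditioned.

*The attack.* Round $(1-9\eta^2)e_1/\gamma$ to the nearest integer in $[0,N^d-1]$, read its base-$N$ digits, and let $\hat x$ be the vector of the corresponding cell centers.

Since $\lambda<4^{-5}$ and $L=d^2$, we have $\beta\lambda^L\sqrt n<\gamma/2$. By Lemma 3 and the estimate for the cores, the attack identifies all $d$ cells except on an event of probability at most $C_sd^2\exp(-\beta^2n/32)$.

Outside that event, $\|\hat x-x\|^2/d\le(R/N)^2$. The output always lies in $[-R,R]^d$, so $\mathbb E\big[(\|\hat x-x\|^2/d)^2\big]\le C_sd^4$. By Cauchy–Schwarz,

$$\mathbb E\|\hat x-x\|^2/d\le C_s\,d^3\exp(-\beta^2n/64).$$

Finally, $\beta^2/64=2^{-30}\eta^{12}\exp(-8/\eta)\ge\exp(-C/\sqrt\varepsilon)$, which proves the theorem. ∎
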